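\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=1in,vmargin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tail}{\overline\Phi}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Rates for Gaussian Self-Attention:\\
       \large One Fractional Moment and One Extreme Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much must one know about a Gaussian context to find the rate at which
pooled self-attention converges? Yang (2026) proved that, at score norm $H$,
the worst-case exponent for Lipschitz statistics is
$\min\{1/2,1/(1+H^2)\}$. We give a short elementary proof of this theorem
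that treats full and causal masks together. The upper bound is one moment
estimate, of order between one and two. The lower bound measures the
attention paid to the single largest key. Neither uses a Laplace principle
or a lower-tail estimate for the softmax denominator.

We also give a shorter proof of Yang's theorem for growing score matrices,
with its uniformity in the singular values. This proof yields the exact
order of the variance of the tokenwise risk as well.
\end{abstract}

\section{Introduction}

A softmax output is a ratio of two random sums, and in self-attention the
query that sets their weights is one of the tokens being summed. It is
natural to study the pooled output by first finding the size of these sums
for all queries at once. Yang~\cite{yang} obtained the sharp convergence
exponent in this way, settling the Gaussian case of a question of Bohbot
et al.~\cite{bohbot}. We show that much less information suffices. An
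attention output is a convex combination of values, so a small denominator
cannot make it large. The weight of the top key increases with the strength
of the query, so one deterministic query gives a lower bound for all
stronger ones. These two facts lead to the two halves of the theorem.

\paragraph{Organization.} We first state the main theorem of \cite{yang},
which concerns a fixed head. Section~\ref{sec:growing} states its companion
for growing scores, Section~\ref{sec:why} describes which steps of the
original arguments disappear, and Section~\ref{sec:related} credits the
ideas we use. Appendix~\ref{app:fixed} contains the entire proof of the main
theorem. Appendix~\ref{app:growing} is needed only for the companion.

\paragraph{Model.}
The tokens $X_1,\ldots,X_n$ are independent copies of
$X\sim\mathcal N(0,I_d)$. A head consists of a score matrix
$A\in\R^{d\times d}$, with operator norm $H$, and a value matrix
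$V\in\R^{k\times d}$. Position $i$ attends to the first $m_i$ tokens, where
$m_i=n$ for the full mask and $m_i=i$ for the causal mask. Its weights and
its output are
\[
 w_{ij}=\frac{e^{X_j^\top AX_i}\,\ind\{j\le m_i\}}
             {\sum_{l\le m_i}e^{X_l^\top AX_i}},
 \qquad O_i=\sum_j w_{ij}VX_j .
\]
The infinite-context output for a query $x$ is $VAx$. We denote row $i$ of
the weight matrix by $w_i$ and the vector of column masses by
$p=n^{-1}\sum_iw_i$. The notation $Y_n=n^{-\gamma+o_{\Pp}(1)}$ means that
$\log Y_n/\log n\to-\gamma$ in probability.

\begin{theorem}[The sharp exponent of a fixed head]\label{thm:fixed}
For either mask, and for $1$-Lipschitz $h:\R^k\to\R$, put
\[
 L_n(h)=\left|\frac1n\sum_{i=1}^nh(O_i)-\E h(VAX)\right|,
 \qquad \beta(H)=\min\left\{\frac12,\frac1{1+H^2}\right\}.
\]
Every fixed head satisfies $\sup_h\E L_n(h)\le n^{-\beta(H)+o(1)}$. For
every $H\ge0$, the choice $d=2$, $A=\operatorname{diag}(H,0)$, $V=(0,1)$ and
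$h(t)=|t|$ gives both $L_n(h)=n^{-\beta(H)+o_{\Pp}(1)}$ and
$\E L_n(h)=n^{-\beta(H)+o(1)}$.
\end{theorem}

\noindent This is Theorem~1 of \cite{yang}, together with its causal version
from Theorem~4 there.

\section{When the score matrix varies with the context}\label{sec:growing}

Following \cite{yang}, consider the \emph{marked head}. A token is a standard
Gaussian vector $(G_i,Z_i)\in\R^d\times\R$, the score of key $j$ in row $i$
is $H_nG_j^\top B_nG_i$, and the output is $Y_i=\sum_jw_{ij}Z_j$. The matrix
$B_n$ is deterministic, with singular values
$1=\sigma_{1,n}\ge\cdots\ge\sigma_{d,n}\ge0$. The strength $H_n$ lies in
$[0,\infty]$, where $\infty$ stands for hardmax. Set
\[
 P_n=\Bigl(\frac1n\sum_iY_i\Bigr)^2,\quad Q_n=\frac1n\sum_iY_i^2,\quad
 a_n=\sqrt{2\log n},\quad N_n=\prod_{l=2}^d(1+a_n\sigma_{l,n}).
\]

\begin{theorem}[Pooled risk for an arbitrary spectrum]\label{thm:growing}
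Fix $d$ and either mask.
\begin{enumerate}
\item At all strengths, $\E P_n\le C_d/N_n$.
\item Fix $h_0>0$ and let $H_n\in[h_0a_n,\infty]$. For $n\ge n_0(d,h_0)$,
both $\E P_n$ and $\Var(Q_n)$ lie between $c_{d,h_0}/N_n$ and $C_d/N_n$.
The variable $N_nP_n$ and its reciprocal are tight, uniformly in $B_n$ and
$H_n$.
\item Let $H_n\to\infty$ with $H_n=o(a_n)$, and set $T_n=\log n/H_n^2$. Then
\[
 N_n\,\E P_n=e^{-(2+o(1))T_n},\qquad N_nP_n=e^{-(2+o_{\Pp}(1))T_n}.
\]
\end{enumerate}
\end{theorem}

For $d\ge2$, the product $N_n$ diverges exactly when $a_n\sigma_{2,n}$ does.
In the regime of part~2, therefore, $\Var(Q_n)\to0$ is equivalent to
$a_n\sigma_{2,n}\to\infty$. Thus Theorem~\ref{thm:growing} contains all of
Theorem~10 of \cite{yang}, which states this equivalence but not the order
of the variance.

\section{Why less information suffices}\label{sec:why}

\paragraph{Upper bound.} The proof of Theorem~\ref{thm:fixed} in
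\cite{yang} first bounds the denominator from below by the free energy of
the random energy model. It then estimates the numerator in three ranges of
query strength, and optimizes the resulting piecewise exponent against the
law of the query. We write the error of a row as a ratio $\Delta=\Xi/D$ of
sample means with $\E\Xi=0$ and $\E D=1$, leaving aside the row's own key,
and use
\[
 \Delta=\Xi+(1-D)\Delta .
\]
On the right, convexity bounds $\Delta$ by the largest centered value, which
costs only a logarithm. No division remains. For $1<q\le2$, the $L^q$ errors
of the two sample means at query $x$ are at most about
$n^{1/q-1}e^{(q-1)\norm{Ax}^2/2}$. This has a finite Gaussian integral when
$(q-1)H^2<1$, and the supremum of $1-1/q$ under these two constraints on $q$
is $\beta(H)$.

\paragraph{Lower bound.} The original argument proves a uniform empirical
Laplace principle by covering a ball. It applies this principle to the keys
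at two temperatures and again to the queries, adds a small-ball bound for
dependent Gaussians, and reaches the causal mask through dyadic blocks. We
keep only the column of the largest key. By monotonicity its mass is
controlled by a maximum, a binomial count, and one partition sum at a
deterministic temperature. The sum needs only Markov's inequality, and a
causal mask only deletes terms from it.

\paragraph{Growing scores.} For Theorem~\ref{thm:growing} we keep the plan
of \cite{yang}, which bounds overlaps of rows from above and counts the keys
that can dominate a row. Its steps become shorter. Counting the keys above
one threshold replaces hypercontractivity and the key-removal estimate.
Independence of the Gaussian radius and direction replaces the spherical
cap estimates, the change of measure and the net. For the variance, the
Efron--Stein inequality replaces the limit of the row participation, the
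subsequence argument and the total-variation comparison of two rows.

\section{Related work and scope}\label{sec:related}

Bohbot et al.~\cite{bohbot} proved the upper exponent $1/(2(1+32H^2))$ for
sub-Gaussian tokens. Apart from the order of $\Var(Q_n)$, both theorems
above are due to Yang~\cite{yang}, whose proofs are the only earlier ones we
know. From that paper we take the marked head, the reduction to column
masses, and the conditional variance of $Q_n$. In
Appendix~\ref{app:growing}, the use of interlacing, the split by query
radius, the box of selected queries and the tail integral for a concentrated
row also follow \cite{yang}. We prove each in the form we need, and assume
no result of that paper.

The tools in the new steps are classical. Removing the denominator of a
self-normalized estimator is a standard device in importance sampling; see
Agapiou et al.~\cite{agapiou}. The moment inequality \eqref{eq:vbe} is, up
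to its constant, that of von Bahr and Esseen~\cite{vbe}. Deligiannidis
et al.~\cite[Remark~1.2 and Proposition~2.1]{djkw} obtain the corresponding
rates for self-normalized importance sampling with a fixed target.
Lemma~\ref{lem:row} is a Gaussian estimate of the same kind, with explicit
dependence on the query and with the query included among the keys. That
extreme energies can govern the fluctuations of a partition function before
it freezes is known from Bovier, Kurkova and L\"owe~\cite{bkl}. Bounding a
double exceedance through the sum of two projections is familiar from
locality-sensitive hashing~\cite[Lemma~12]{ainr}, and also occurs in
\cite{yang}.

\paragraph{Scope.} We reprove the two theorems stated above in full. The
other results of \cite{yang}, including the squared-error exponents at fixed
$H$, the limit laws and the planar crossover curves, are not treated here.

\clearpage
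\appendix
\section{Proof for a fixed head}\label{app:fixed}

Write $a=\sqrt{2\log n}$. The standard normal density is $\phi$ and its
upper tail is $\tail$, so that $\tail(t)=e^{-(1+o(1))t^2/2}$ as
$t\to\infty$. For both masks,
\begin{equation}\label{eq:average}
 \frac1n\sum_im_i^{-\gamma}\le2n^{-\gamma}\qquad(0\le\gamma\le1/2).
\end{equation}
The error $O_i-VAX_i$ equals $V\Delta_i$, where
$\Delta_i=\sum_jw_{ij}(X_j-AX_i)$.

\begin{lemma}[One row]\label{lem:row}
Let $1<q\le2$ and $m=m_i$. For all $A$ and $x$,
\[
 \E\bigl[\norm{\Delta_i}\bigm|X_i=x\bigr]\le
 C_{d,q}\bigl(\log2m+\norm x^2+\norm{Ax}^2\bigr)
 \Bigl(m^{1/q-1}e^{(q-1)\norm{Ax}^2/2}+m^{-1/2}e^{\norm x^2/4}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $y=Ax$. If $m=1$ then $\Delta_i=x-y$ and the claim is clear, so let
$m\ge2$. With sums running over the $m-1$ visible keys other than $i$, define
\[
 W_j=e^{y^\top X_j-\norm y^2/2},\quad
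 \xi_j=W_j\,(1,X_j-y),\quad
 (D,\Xi)=\frac1{m-1}\sum_j\xi_j,\quad s=\frac{W_i}{m-1}.
\]
Then $(D+s)\Delta_i=\Xi+s(x-y)$, or equivalently
$(1+s)\Delta_i=\Xi+(1-D)\Delta_i+s(x-y)$. Both $\norm{\Delta_i}$ and
$\norm{x-y}$ are at most $M=\max_{j\le m}\norm{X_j-y}$, and
$s/(1+s)\le\sqrt s$. Hence
\begin{equation}\label{eq:nodenominator}
 \norm{\Delta_i}\le\norm\Xi+M|D-1|+M\sqrt s .
\end{equation}
Completing the square gives $W_i\le e^{\norm x^2/2}$, so
$s\le2e^{\norm x^2/2}/m$. For $j\ne i$ it gives
$\E[W_j^rf(X_j)]=e^{r(r-1)\norm y^2/2}\,\E f(X+ry)$. Taking $r=1$ and $r=q$,
we get
\[
 \E\xi_j=(1,0),\qquad
 \norm{\xi_j}_{L^q}\le(1+\sqrt d+\norm y)\,e^{(q-1)\norm y^2/2}.
\]
Symmetrize with independent signs $\varepsilon_j$, and use the concavity and
subadditivity of $t\mapsto t^{q/2}$:
\begin{equation}\label{eq:vbe}
 \E\Bigl\|\sum_j(\xi_j-\E\xi_j)\Bigr\|^q
 \le2^q\,\E\Bigl\|\sum_j\varepsilon_j\xi_j\Bigr\|^q
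 \le2^q\,\E\Bigl(\sum_j\norm{\xi_j}^2\Bigr)^{q/2}
 \le2^q\sum_j\E\norm{\xi_j}^q .
\end{equation}
Thus $(D-1,\Xi)$ has $L^q$ norm at most
$C_d(1+\norm y)m^{1/q-1}e^{(q-1)\norm y^2/2}$. By a union bound on Gaussian
tails, $M$ has $L^{q/(q-1)}$ norm at most
$C_{d,q}\sqrt{\log2m}+\norm x+\norm y$. Now apply H\"older's inequality to
\eqref{eq:nodenominator}.
\end{proof}

\paragraph{The upper bound.}
Fix $q\in(1,2]$ with $(q-1)H^2<1$. The bound of Lemma~\ref{lem:row} is then
integrable against the Gaussian law of $x$, so
$\E\norm{\Delta_i}\le Cm_i^{1/q-1}\log2n$. The variables $h(VAX_i)$ are
i.i.d., with variance at most $\E\norm{VAX}^2=\norm{VA}_{\mathrm F}^2$. By
\eqref{eq:average},
\[
 \sup_h\E L_n(h)\le\frac{\norm V_{\mathrm{op}}}n\sum_i\E\norm{\Delta_i}
     +\frac{\norm{VA}_{\mathrm F}}{\sqrt n}\le C'n^{1/q-1}\log2n .
\]
As $q$ increases to $\min\{2,1+H^{-2}\}$ (to $2$ if $H=0$), the exponent
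$1-1/q$ increases to $\beta(H)$.

\paragraph{The lower bound.}
Take the stated planar head and write $X_j=(G_j,Z_j)$. Then $VA=0$, and the
weights depend only on the $G_j$. Therefore
\[
 L_n(|\cdot|)=\frac1n\sum_i|O_i|\ge\Bigl|\sum_jp_jZ_j\Bigr|=\norm p\,|Z|,
\]
where $Z$ is standard normal. We show that
$\norm p\ge n^{-\beta(H)-o_{\Pp}(1)}$. For $H\le1$ this follows from
$\sum_jp_j=1$, which forces $\norm p\ge n^{-1/2}$.

For $H>1$, put $x=aH/(1+H^2)\le a/2$ and $t=Hx\le a$, and let $J$ be the
index of the largest $G_j$. Under either mask, each row with $i\ge J$ and
$G_i\ge x$ satisfies
\begin{equation}\label{eq:monotone}
 w_{iJ}\ge\frac1{\sum_{j\le n}e^{HG_i(G_j-G_J)}}
       \ge\frac{e^{tG_J}}{\sum_{j\le n}e^{tG_j}},
\end{equation}
because $G_j-G_J\le0$ and $HG_i\ge t$. Fix $0<\eta<1/2$. Each of the
following events has probability tending to one.
\begin{itemize}
\item $G_J\ge(1-\eta)a$. The complement has probability at most
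$\exp[-n\tail((1-\eta)a)]$.
\item $\sum_{j\le n}e^{tG_j}\le n^{1+\eta}e^{t^2/2}$. This is Markov's
inequality.
\item At least $\frac12n^{1-\eta}\tail(x)$ rows have $i\ge J$ and
$G_i\ge x$. Indeed, $J$ is uniform, so with probability $1-o(1)$ it precedes
the last $\lceil n^{1-\eta}\rceil$ positions. The number of these positions
with $G_i\ge x$ is binomial, with mean at least $n^{1-\eta}\tail(x)\to\infty$.
\end{itemize}
On their intersection, sum \eqref{eq:monotone} over these rows. Since
$n=e^{a^2/2}$ and $e^{-\eta ta}\ge n^{-2\eta}$,
\[
 \norm p\ge p_J\ge\tfrac12n^{-4\eta}\,\tail(x)\,e^{-(a-t)^2/2}
 =n^{-1/(1+H^2)-4\eta+o(1)},
\]
where the last step uses $x^2+(a-t)^2=a^2/(1+H^2)$. As $\eta$ is arbitrary,
the lower bound on $L_n$ holds in probability, and hence in expectation.
Markov's inequality turns the upper bound in expectation into one in
probability. This proves Theorem~\ref{thm:fixed}.\qed

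\section{Proof for a varying score matrix}\label{app:growing}

We omit the subscript $n$ from $H,B,\sigma_l,N,T$, and note that
$N\le(1+a)^{d-1}=n^{o(1)}$. Let $G\sim\mathcal N(0,I_d)$. We use the
standard facts that $e^{t^2/2}\tail(t)$ is decreasing and that, for $t\ge1$,
\begin{equation}\label{eq:tails}
 \phi(t)\le2t\,\tail(t),\qquad
 \Pp\{\norm G\ge t\}\le C_d\,t^{d-1}\tail(t).
\end{equation}
The radius and direction of $G$ are independent. If $f\ge0$ is nonincreasing
along rays from the origin, restricting $\E f(G)$ to $\{\norm G\le1\}$
therefore shows that
\begin{equation}\label{eq:sphere}
 \E f(G/\norm G)\le C_d\,\E f(G).
\end{equation}

Put $U_i=BG_i/\norm{BG_i}$, which is independent of $\norm{G_i}$. At every
strength, row $i$ orders its visible keys by $U_i^\top G_j$: a larger
projection receives at least as much weight. Given all the $G_j$, the
outputs are centered Gaussian with covariances $\langle w_i,w_k\rangle\in[0,1]$.
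Thus
\begin{equation}\label{eq:reduction}
 P_n=\norm p^2Z^2,\qquad \Var(Q_n)=2\,\E\Gamma+\Var(\bar\rho),
\end{equation}
where $Z\sim\mathcal N(0,1)$ is independent of the $G_j$, and
\[
 \bar\rho=\frac1n\sum_i\norm{w_i}^2,\qquad
 \Gamma=\frac1{n^2}\sum_{i,k}\langle w_i,w_k\rangle^2
 \le\frac1{n^2}\sum_{i,k}\langle w_i,w_k\rangle=\norm p^2 .
\]
We bound $\E\norm p^2$ from above, $\Gamma$ from below, and finally
$\Var(\bar\rho)$ from above.

\subsection{The upper bound from one threshold}

\begin{lemma}[Two rows]\label{lem:overlap}
Suppose that rows $i\ne k$ share $m$ visible keys other than $i$ and $k$.
If $m$ exceeds an absolute constant, then
\[
 \E\Bigl[\sum_{j\ne i,k}w_{ij}w_{kj}\Bigm|G_i,G_k\Bigr]
 \le3\,m^{-\norm{U_i-U_k}^2/16}.
\]
\end{lemma}
\begin{proof}
Put $s=\norm{U_i-U_k}/2\le1$ and $K=m^{s^2/4}$, and define $\zeta$ by
$m\tail(\zeta)=K$. Since $\tail(\zeta)\le m^{-3/4}$, we have
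$\zeta\ge\sqrt{\log m}$ for large $m$. Call one of the $m$ shared keys
\emph{high} for row $i$ if $U_i^\top G_j\ge\zeta$. The number $\nu$ of such
keys is binomial with mean $K$, so $\E(1+\nu)^{-1}\le1/K$. A shared key that
is not high has $w_{ij}\le(1+\nu)^{-1}$. Because $\sum_jw_{kj}=1$, all such
keys together contribute at most $1/K$ to the expectation. The same holds
with $i$ and $k$ exchanged.

A key that is high for both rows has $\frac12(U_i+U_k)^\top G_j\ge\zeta$.
The left side is centered Gaussian with variance $1-s^2\le(1+s^2)^{-1}$. The
expected number of these keys is thus at most
$m\tail(\zeta\sqrt{1+s^2})\le Ke^{-\zeta^2s^2/2}\le1/K$. The three
contributions add up to at most $3/K$.
\end{proof}

To average over directions, condition on $U_k$ and let $\Pi=I-U_kU_k^\top$.
Then $\norm{U_i-U_k}\ge\norm{\Pi U_i}\ge\norm{\Pi BG_i}/\norm{G_i}$. With
$\lambda=a^2/32$, inequality \eqref{eq:sphere} gives
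\begin{equation}\label{eq:determinant}
 \E\bigl[e^{-\lambda\norm{U_i-U_k}^2/2}\bigm|U_k\bigr]
 \le C_d\det(I+\lambda B^\top\Pi B)^{-1/2}
 \le C_d\prod_{l=2}^d(1+\lambda\sigma_l^2)^{-1/2}\le\frac{C_d'}N .
\end{equation}
The middle step is eigenvalue interlacing, as $B^\top B-B^\top\Pi B$ is
positive semidefinite of rank at most one.

For $R\ge0$ let $p'=n^{-1}\sum_iw_i\ind\{\norm{G_i}\ge R\}$, and expand
$\norm{p'}^2$ as a sum over $i,k,j$. The pairs with $i=k$ or
$\min(i,k)<\sqrt n+2$ contribute $O(n^{-1/2})$. The terms with
$j\in\{i,k\}$ contribute at most $n^{-2}\sum_{i,k}(w_{ki}+w_{ik})=2/n$. For
the other terms Lemma~\ref{lem:overlap} applies with $m\ge\sqrt n$, and its
bound is at most $3e^{-\lambda\norm{U_i-U_k}^2/2}$. This is independent of
the two radii, so \eqref{eq:determinant} yields
\begin{equation}\label{eq:upper}
 \E\norm{p'}^2\le C_d\Bigl(\frac{\Pp\{\norm G\ge R\}^2}N+n^{-1/2}\Bigr).
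\end{equation}
Small $n$ are covered by enlarging $C_d$. Taking $R=0$ proves part~1 of
Theorem~\ref{thm:growing}, and Markov's inequality gives the tightness of
$NP_n$.

\paragraph{Intermediate strengths.}
In the regime of part~3 we have $T\to\infty$ and $T=o(\log n)$. Fix
$b\in[1/2,1)$ and take $R=ba/H$, so that $R^2/2=b^2T$. Since
$\norm{p-p'}\le1$, and $Y_i$ has conditional variance $\norm{w_i}^2$,
\[
 \E\norm{p-p'}^2\le\frac1n\sum_i\E\bigl[\norm{w_i};\,\norm{G_i}<R\bigr]
 =\frac{\sqrt{\pi/2}}n\sum_i\E\bigl[|Y_i|;\,\norm{G_i}<R\bigr].
\]
Apply Lemma~\ref{lem:row} in dimension $d+1$, with
$A=\operatorname{diag}(HB,0)$ and $q=1/b$. Here $Y_i$ is the last coordinate
of $\Delta_i$, and $\norm{G_i}<R$ implies $\norm{AX_i}\le ba$. By
\eqref{eq:average}, the last display is at most
$C(\log n)(n^{b-1}n^{b-b^2}+n^{-1/2})=n^{-(1-b)^2+o(1)}$. Combining this with
\eqref{eq:upper} and \eqref{eq:tails},
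\[
 N\,\E P_n\le e^{-(2b^2+o(1))T}+n^{-(1-b)^2+o(1)}=e^{-(2b^2+o(1))T}.
\]
Let $b\uparrow1$. With Markov's inequality, this gives both upper bounds in
part~3.

\subsection{The lower bound from shared top keys}

\begin{lemma}[Many rows have the same top key]\label{lem:winners}
Fix $b\in(1,2]$ and $\epsilon>0$. For $H\in[8,\infty]$ put
$R=\max\{1,ba/H\}$. There are $c>0$ and $n_0$, depending only on
$d,b,\epsilon$, such that
\[
 \Pp\bigl\{\Gamma\ge c\,e^{-(R+1)^2}/N\bigr\}\ge1-\epsilon
 \qquad(n\ge n_0).
\]
\end{lemma}
\begin{proof}
Let $K\ge1$ be a large constant and define $\zeta$ by $n\tail(\zeta)=K$. For
large $n$ we have $R+d\le a/2<\zeta\le a$. Below, $C$ depends only on $d$
and $b$. Take a singular value decomposition
$B=\sum_l\sigma_lu_lv_l^\top$ and set
\[
 \Omega=\bigl\{g:\ \norm g\ge\zeta,\quad
 |u_l^\top g|\le(\sigma_l+K/\zeta)\norm g\ \text{ for }2\le l\le d\bigr\}.
\]
The first condition concerns the radius and the others concern the
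direction. By \eqref{eq:tails} and \eqref{eq:sphere}, the expected number of
keys in $\Omega$ is at most
\begin{equation}\label{eq:count}
 CK\zeta^{d-1}\prod_{l=2}^d(\sigma_l+K/\zeta)\le CK^dN .
\end{equation}

\emph{Select} row $i$ if $i>n/2$, $v_1^\top G_i\in[R,R+1]$, and
$|v_l^\top G_i|\le1$ for $l\ge2$. The rows $i>n/2$ are selected
independently, with probability $\tau\ge c_de^{-(R+1)^2/2}\ge c_dn^{-1/4}$.
A selected row has $\norm{BG_i}\ge R$. Hence $H\norm{BG_i}\ge ba$ and
$|u_l^\top U_i|\le\sigma_l$ for $l\ge2$. Also $\norm{G_i}\le R+d<\zeta$.

Condition on the query of a selected row. Its other visible keys, of which
there are at least $n/3$, have independent standard normal projections
$S_j=U_i^\top G_j$. Let $S_J$ be the largest. Then $G_J=S_JU_i+G^\perp$,
with $G^\perp$ standard Gaussian on $U_i^\perp$. Call the row \emph{good} if
\[
 S_J\ge\zeta,\qquad\norm{G^\perp}\le K,\qquad
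 \Sigma:=\sum_j\min\{1,e^{ba(S_j-\zeta)}\}\le K^2 .
\]
The first two conditions fail with probabilities at most $e^{-K/3}$ and
$d/K^2$. For the third, $\phi(\zeta-z)\le\phi(\zeta)e^{\zeta z}$ and
\eqref{eq:tails} give $\E\Sigma\le K+n\phi(\zeta)/(ba-\zeta)\le CK$. So a
selected row is good except with probability $C/K$.

In a good row, $\norm{G_J}\ge S_J\ge\zeta$ and
$|u_l^\top G_J|\le\sigma_lS_J+K$ for $l\ge2$, so $G_J\in\Omega$. The row's
own key has projection below $S_J$, so
\[
 1/w_{iJ}\le1+\sum_je^{ba(S_j-S_J)}\le1+\Sigma\le2K^2 .
\]
This includes hardmax, where $w_{iJ}=1$.

By Chebyshev's inequality, at least $n\tau/4$ rows are selected, except with
probability $8/(n\tau)$. By Markov's inequality and \eqref{eq:count}, except
with probability $C/K$, at most $n\tau/8$ selected rows fail to be good and
at most $K^{d+1}N$ keys lie in $\Omega$. Choose $K$ and then $n_0$ so that
these exceptions have total probability at most $\epsilon$. Outside them,
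the Cauchy--Schwarz inequality shows that at least $(n\tau/8)^2/(K^{d+1}N)$
ordered pairs of good rows, equal rows allowed, have the same top key. Each
such pair has $\langle w_i,w_k\rangle\ge(2K^2)^{-2}$. Therefore
$\Gamma\ge2^{-10}K^{-d-9}\tau^2/N$.
\end{proof}

If $H\ge h_0a$, take $b=2$, so that $R\le\max\{1,2/h_0\}$. Since
$\Gamma\le\norm p^2$, the lemma and \eqref{eq:reduction} give the tightness
of $1/(NP_n)$. With $\epsilon=1/2$ they give the lower bounds on $\E P_n$
and $\Var(Q_n)$ in part~2. In the regime of part~3 we have
$(R+1)^2=(2b^2+o(1))T$, and letting $b\downarrow1$ gives both lower bounds
there.

\subsection{The variance from deleting one token}

It remains to bound $\Var(\bar\rho)$, which is zero for hardmax. The
Efron--Stein inequality~\cite[Section~3.1]{blm} states that, if $f$ is a
square-integrable function of independent variables and each $f_j$ does not
depend on the $j$th variable, then $\Var(f)\le\sum_j\E(f-f_j)^2$.

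Let $H<\infty$. For $i\ne j$, let $w_i^{(j)}$ be row $i$ recomputed without
key $j$; it is well defined because key $i$ remains visible. Then
\[
 \norm{w_i}^2=(1-w_{ij})^2\norm{w_i^{(j)}}^2+w_{ij}^2,
\]
so the two squared norms differ by at most $2w_{ij}$. Consequently
$f_j=n^{-1}\sum_{i\ne j}\norm{w_i^{(j)}}^2$, which does not depend on $G_j$,
is within $2p_j+1/n$ of $\bar\rho$. It follows that
\[
 \Var(\bar\rho)\le\E\sum_j(2p_j+1/n)^2=4\,\E\norm p^2+5/n\le9\,\E\norm p^2 .
\]
By \eqref{eq:reduction} and part~1, $\Var(Q_n)\le11\,\E P_n\le C_d/N$ at
every strength. This completes the proof of Theorem~\ref{thm:growing}.\qed

\end{document}
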